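# The minimax regret of learning from windowed costs with many actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners in non-stationary environments often remember only a few windowed averages of each action's past costs. We study the regret that such a memory forces, with full-information feedback and adversarial costs in $[0,1]$, when decisions may be arbitrary functions of the averages and of time. First, for any $m$ windows, the worst-case regret of every decision rule for $N'$ actions is matched within $\epsilon$ by a fixed mixture of Boltzmann distributions for $N$ actions. Here $\log N'$ is polynomial in $N$, $m$ and $1/\epsilon$, and does not depend on the windows. Second, for fixed integrable window shapes of bounded variation, stretched by a factor $1/\lambda$, we identify the limit of the minimax long-run average regret as $N\to\infty$ and $\lambda\log N\to0$. For one window, the limit is zero exactly when the window is a multiple of a Kingman $p$-function, and it has a closed form when the window is nonincreasing and log-concave. For the state of a stable controllable linear system, it is zero exactly when the system has a real pole, that is, when the memory contains an exponential window. For finitely many windows of bounded support it is positive. For finitely many sliding windows it equals 1, the largest possible value.

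**Keywords:** no regret, forgetting, bounded recall, Boltzmann learning, linear memory, renewal theory

## 1. Introduction

A decision maker in a changing environment has to forget. The usual method is to summarize past costs by windowed averages and to base each decision on those numbers. The *Boltzmann learning* algorithm of Anderson and Hespanha (2025) follows this pattern. It keeps one exponentially weighted "energy" per action and context, and samples actions from the associated Boltzmann distribution. Its authors choose the exponential window largely for its low computational cost. They find experimentally that it competes with support vector machines and neural networks retrained on sliding windows.

Their work raises two design questions. Could a more expressive rule, such as a neural network that reads all the energies, get more out of the same memory? And which windows retain enough information to learn at all? We answer these questions for worst-case long-run regret with many actions.

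1.) We show that Boltzmann distributions are a universal way to use a linear memory. Whatever the windows, any rule for a sufficiently large number of actions can be replaced, for a smaller number of actions, by a fixed mixture of Boltzmann distributions with almost the same regret (Theorem 1).

2.) For any finite collection $w$ of integrable window shapes of bounded variation, we give a variational formula $\rho(w)$ for the limiting minimax regret. With $N$ actions and forgetting rate $\lambda$, a Boltzmann mixture attains $\rho(w)+O(\sqrt{\lambda\log N})$. No rule does asymptotically better than $\rho(w)$ as $N\to\infty$ and $\lambda\to0$ (Theorem 2).

3.) We characterize the single windows with $\rho=0$ and prove a contextual discounted regret bound for all of them (Theorems 3 and 4). We also show that $\rho>0$ for every finite collection of windows of bounded support, and that $\rho=1$ for every finite collection of sliding windows. The state of a stable controllable linear system has $\rho=0$ if and only if it contains an exponential window (Theorem 5). Within the last class, exponential forgetting is therefore necessary.

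The lower bounds concern rules that see the past only through the windows. They use real-valued costs and a number of actions that may be very large.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the two general theorems, Section 5 applies them, and Section 6 gives examples. The proofs are in the appendices.

## 2. Related Work

Regret under *discounting* is treated by Cesa-Bianchi and Lugosi (2006, Section 2.11), Freund and Hsu (2008), and Chernov and Zhdanov (2010). Cesa-Bianchi et al. (2012) and Yang et al. (2026) bound regret weighted by general monotone sequences. In those two papers the window measures performance, whereas here it determines what the learner knows. Limits on the number of stored bits (Peng and Rubinstein, 2023) are a different restriction.

The closest work concerns *bounded recall*. Zapechelnyuk (2008) showed that better-reply dynamics can fail on a sliding window. Schneider and Vodrahalli (2024) proved that mean-based rules on a sliding window have average regret at least $1/18-o(1)$ with two actions. They also proved constant regret for stationary rules that are symmetric in the recalled costs. On the positive side, they obtained regret $O(\sqrt{\log N/M})$ by averaging Hedge over all window lengths up to $M$. Foster and Hart (2018) obtain finite recall by truncating an exponential window. We treat arbitrary shapes, several windows at once and arbitrary rules, and we find the exact limiting regret. Our Theorem 5 shows that no fixed finite set of proportionally scaled lengths can replace the $M$ lengths of Schneider and Vodrahalli.

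Linear filters followed by a softmax are studied in control as *higher-order replicator dynamics* (Abdelraouf and Shamma, 2026; Abdelraouf et al., 2026). Universality results for other classes of learners include Srebro et al. (2011) for mirror descent and Foster et al. (2018) for additive sufficient statistics.

Several of our tools are classical. Theorem 1 rests on the Gibbs conditioning principle (Csiszár, 1984) and uses barycentric spanners (Awerbuch and Kleinberg, 2008). Goujaud et al. (2023) symmetrize worst cases over time shifts in optimization. The windows of Theorem 3(a) are the $p$-functions of Kingman (1972). They belong to the completely positive kernels of Clément and Nohel (1981), and our resolvent argument comes from that theory. They are also tied to the maximum principle of Hunt (1957) and to the multipliers of Zames and Falb (1968).

## 3. Problem Formulation

At each round $k\ge1$, an agent selects a distribution over $N\ge2$ actions and then observes a cost vector $J_k\in[0,1]^N$. A *bank of $m$ windows* is an absolutely summable sequence $\mathbf w=(\mathbf w_j)_{j\ge1}$ in $\mathbb R^m$. It defines the *energies*

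$$E_k(a):=\sum_{j=1}^{k-1}\mathbf w_jJ_{k-j}(a)\in\mathbb R^m .\tag{1}$$

A *readout* $\psi$ is a sequence of Borel maps $\psi_k$ from $(\mathbb R^m)^N$ to distributions over actions. The agent plays $\psi_k(E_k)$. A readout may be discontinuous, may treat the actions asymmetrically, and sees the energies with infinite precision.

**Definition 1 (Minimax regret)** *The regret of $\psi$ on the cost stream $J$ and the minimax regret of the bank are*

$$\operatorname{Reg}(\psi,J):=\limsup_{K\to\infty}\max_a\frac1K\sum_{k=1}^K\big(\langle\psi_k(E_k),J_k\rangle-J_k(a)\big),\qquad R_N(\mathbf w):=\inf_\psi\sup_J\operatorname{Reg}(\psi,J).$$

We have $0\le R_N\le1$, and duplicating an action shows that $R_N$ is nondecreasing in $N$. Our upper bounds hold for every stream, so they cover opponents that react to past decisions. Our lower bounds use streams fixed in advance.

## 4. Boltzmann Mixtures

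For $\theta\in\mathbb R^m$, define the Boltzmann distribution

$$p_\theta(E)(a):=\frac{e^{-\langle\theta,E(a)\rangle}}{\sum_{a'}e^{-\langle\theta,E(a')\rangle}}.$$

**Definition 2 (Boltzmann mixture)** *A Boltzmann mixture is a readout $\psi_k=\sum_\theta\pi(\theta)p_\theta$, where $\pi$ is a finitely supported distribution that depends neither on time nor on the costs. We write $B_N(\mathbf w)$ for the infimum of $\sup_J\operatorname{Reg}(\psi,J)$ over these readouts.*

Boltzmann mixtures extend to the contextual setting of Anderson and Hespanha (2025). There, a distribution $y_k$ over a finite set $\mathcal C$ of classes is observed before an action in $\mathcal A$ is selected. Treat each map $z:\mathcal C\to\mathcal A$ as an action with cost $\sum_iy_k(i)J_k(z(i))$, so that $N=|\mathcal A|^{|\mathcal C|}$. Their classifier-based policies are mixtures of these maps. The distribution $p_\theta$ factorizes over the classes, so it needs only $m|\mathcal A||\mathcal C|$ energies. All our upper bounds therefore apply with context. The lower bounds already hold with one class.

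### 4.1. Main Result: Arbitrary Readouts

Clearly $R_N\le B_N$. The reverse inequality almost holds once the number of actions is increased.

**Theorem 1 (Universality of Boltzmann mixtures)** *There is a universal constant $C$ such that, for every nonzero bank $\mathbf w$ of $m$ windows, every $N\ge2$ and every $\epsilon\in(0,1)$,*

$$B_N(\mathbf w)\le R_{N'}(\mathbf w)+\epsilon\qquad\text{whenever}\qquad\log N'\ge C\,m^3N(\log N)^2/\epsilon^4 .$$

*(Proof in Appendix A.)*

The important point is that $N'$ does not depend on the windows, and in particular not on their length. Suppose that a sequence of banks of $m$ windows permits vanishing regret for every fixed number of actions. Then Boltzmann mixtures also achieve vanishing regret.

The proof follows the statistical derivation of the Boltzmann distribution. We build composite actions whose cost is the average of many independent components plus a little noise. Given the energy of a composite action, its components are approximately Boltzmann distributed. A readout that selects a composite action by its energy is thus, in effect, selecting a value of $\theta$.

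### 4.2. Minimax Regret

A *shape* is a right-continuous integrable function $w:[0,\infty)\to\mathbb R^m$ of bounded variation, with linearly independent components. We set $w=0$ on the negative axis. At forgetting rate $\lambda>0$, the shape gives the bank $\mathbf w^\lambda_j:=\lambda w(\lambda j)$. For a bounded function $f$ on $\mathbb R$, write $(w*f)(x):=\int_0^\infty w(s)f(x-s)\,ds$.

**Definition 3 (Trap)** *A trap at level $v\le1$ is a translation-invariant set $\mathcal F$ of Borel functions $\mathbb R\to[0,1]$ with the following property. There is $\delta>0$ such that, for every unit vector $u\in\mathbb R^m$ and every $f\in\mathcal F$,*

$$f(0)<v\quad\Longrightarrow\quad\langle u,(w*f)(0)\rangle\ge\delta+\inf_{g\in\mathcal F}\langle u,(w*g)(0)\rangle .\tag{2}$$

*The trap is* regular *if it is closed under pointwise limits and its members have a common Lipschitz constant. We define*

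$$\rho(w):=\sup\{v-c:\ \text{some trap at level }v\text{ contains the constant function }c\}.$$

Geometrically, a cost trajectory in a trap is cheap only while its energy lies well inside the convex hull of all energies. An action that looks best in some direction costs at least $v$, although one action always costs $c$.

**Theorem 2 (Minimax regret)** *Let $w$ be a shape.*

*(a) There is a constant $C_w$ such that $B_N(\mathbf w^\lambda)\le\rho(w)+C_w\sqrt{\lambda\log N}$ for all $N\ge2$ and $\lambda>0$.*

*(b) For every $\epsilon>0$ there are $N_0$ and $\lambda_0>0$ such that $R_N(\mathbf w^\lambda)\ge\rho(w)-\epsilon$ for all $N\ge N_0$ and $\lambda\le\lambda_0$.*

*Hence $R_N(\mathbf w^\lambda)$ and $B_N(\mathbf w^\lambda)$ both converge to $\rho(w)$ as $N\to\infty$ and $\lambda\log N\to0$. Moreover, $\rho(w)$ is unchanged if only regular traps are allowed. (Proof in Appendix B.)*

Each shape therefore falls into one of two cases. Either it supports the rate $O(\sqrt{\lambda\log N})$ of exponential forgetting, or, for some fixed number of actions, it forces regret bounded away from zero as $\lambda\to0$.

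## 5. Windows with No Regret

### 5.1. A Single Window

Write $\hat w$ for the Laplace transform of $w$.

**Definition 4 (Renewal window)** *A scalar shape is a renewal window if*

$$\frac1{\hat w(s)}=s+\int_{(0,\infty]}(1-e^{-sx})\,\nu(dx),\qquad s>0,\tag{3}$$

*for a nonnegative measure $\nu$ with $\int\min\{1,x\}\,\nu(dx)<\infty$.*

By Kingman (1972, Chapter 3), such a function is a standard $p$-function. This means that it is continuous, $w(0)=1$, and there is a $\{0,1\}$-valued process $Z$ with

$$\mathrm P\big(Z(x_1)=\dots=Z(x_n)=1\big)=\prod_{i=1}^nw(x_i-x_{i-1}),\qquad0=x_0<x_1<\dots<x_n.\tag{4}$$

The exponential window corresponds to $\nu=\delta_\infty$. Positive log-convex shapes with $w(0)=1$, such as $(1+s)^{-\alpha}$ for $\alpha>1$, are also renewal windows (Hawkes, 1977).

**Theorem 3 (Single window)** *Let $w$ be a shape with $m=1$.*

*(a) $\rho(w)=0$ if and only if $w$ is a nonzero multiple of a renewal window.*

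*(b) If $w\ge0$ and $\int w=1$, then $\rho(w)$ is the value of a linear program:*

$$\rho(w)=\sup\big\{f(0)-(w*f)(0):\ f:\mathbb R\to[0,1]\text{ is Lipschitz and }w*f\text{ is minimal at }0\big\}.\tag{5}$$

*(c) If $w$ is nonincreasing on $[0,\infty)$, then*

$$\rho(w)\ge\sup_{t\ge0}\Big(\frac{w(t)}{w(0)}-\frac{\int_t^\infty w}{\int_0^\infty w}\Big),\tag{6}$$

*with equality if $w$ is also log-concave. (Proof in Appendix C.)*

Part (c) singles out the exponential window. Normalize a nonincreasing window by $w(0)=\int w=1$, and let $T(t)=\int_t^\infty w$ be the weight of data older than $t$. If $\rho(w)=0$, then (6) gives $-T'\le T$, so $T(t)\ge e^{-t}$. Among these windows, none with vanishing regret forgets faster than the exponential at any age.

Renewal windows also satisfy a guarantee at every decision time, with context and irregular time stamps.

**Theorem 4 (Discounted regret with context)** *Let $w$ be a renewal window, let $\lambda,\beta>0$, and let $t_1<t_2<\cdots$. Put $w_{k\ell}:=w(\lambda(t_k-t_\ell))$ and $W_k:=\sum_{\ell\le k}w_{k\ell}$. At round $k$, draw a class $i$ from $y_k$. Then draw an action $a$ with probability proportional to $\exp\big(-\beta\sum_{\ell<k}w_{k\ell}\,y_\ell(i)J_\ell(a)\big)$. The resulting action distributions $P_k$ satisfy, for all $k$ and all $z:\mathcal C\to\mathcal A$,*

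$$\frac1{W_k}\sum_{\ell\le k}w_{k\ell}\Big(\langle P_\ell,J_\ell\rangle-\sum_iy_\ell(i)J_\ell(z(i))\Big)\le\frac{|\mathcal C|\log|\mathcal A|}{\beta W_k}+\frac\beta8 .\tag{7}$$

*(Proof in Appendix C.)*

For the exponential window and a finite measurement set, this is the rule of Anderson and Hespanha (2025). For probabilistic measurements it normalizes within each class, whereas their rule normalizes jointly.

### 5.2. Several Windows

**Theorem 5 (Several windows)** *Let $w$ be a shape with any number $m$ of components.*

*(a) If $w$ has bounded support, then $\rho(w)>0$.*

*(b) If the components are sliding windows $1_{[0,L_1)},\dots,1_{[0,L_m)}$, then $\rho(w)=1$.*

*(c) If $w(s)=e^{As}b$, with $A$ Hurwitz and $(A,b)$ controllable, then $\rho(w)=0$ if and only if $A$ has a real eigenvalue.*

*(Proof in Appendix D.)*

In case (b), with enough actions and long enough windows, every readout can be made to pay almost 1 per round while some fixed action pays almost 0. In case (c), a real eigenvalue means that some linear function of the state is an exponentially weighted average.

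## 6. Examples

Table 1 collects values that follow from Theorems 3 and 5.

*Table 1: Limiting minimax regret over all readouts.*

| Memory | $\rho(w)$ |
|---|---|
| Exponential window $e^{-s}$ | $0$ |
| Power law $(1+s)^{-\alpha}$, $\alpha>1$ | $0$ |
| Truncated exponential $e^{-s}1_{[0,L)}$ | $e^{-L}$ |
| Quadratic taper $(1-s)_+^2$ | $4/27$ |
| Triangular window $(1-s)_+$ | $1/4$ |
| Any finite set of sliding windows | $1$ |

**Two windows that work only together.** The theory for several windows does not reduce to Theorem 3. Let $w_1(0)=w_2(0)=1$ and

$$w_1'(t)=-2w_1(t)+w_2(t-1),\qquad w_2'(t)=-2w_2(t)+w_1(t-2)\qquad\text{for a.e. }t>0.$$

Both functions are nonnegative, and integrating the equations gives $\int w_1=\int w_2=1$.

Consider a regular trap at level $v$ that contains $c$, and let $\mu_i$ be the minimum of $(w_i*f)(0)$ over it. By translation invariance, a minimizer for $i=1$ satisfies

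$$0=(w_1*f)'(0)=f(0)-2\mu_1+(w_2*f)(-1).$$

Thus $v\le2\mu_1-\mu_2$, and likewise $v\le2\mu_2-\mu_1$. Adding gives $2v\le\mu_1+\mu_2\le2c$, so $\rho(w)=0$.

However, no linear combination is a renewal window. Such a combination would equal 1 at the origin, so it would be $xw_1+(1-x)w_2$. Put $Q=xe^{-s}+(1-x)e^{-2s}$. The reciprocal of its Laplace transform is

$$s+2-\Big(Q+\frac{e^{-3s}-Q^2}{s+2+Q}\Big).$$

By (3), the term in parentheses would be the transform of a nonnegative measure. Expanding in powers of $Q/(s+2)$ shows that its density on $(2,3)$ is $-x^2e^{-2(t-2)}$, which forces $x=0$. For $x=0$, its density on $(4,5)$ is $e^{-2(t-3)}-e^{-2(t-4)}<0$. So the pair has $\rho=0$, although every single window in its span has $\rho>0$.

## 7. Conclusion

With many actions and slow forgetting, the minimax regret of a linear memory is determined by its window shapes and is attained by mixtures of Boltzmann distributions. Renewal windows give vanishing regret, while finitely many windows of bounded support do not, whatever rule reads them. We have not determined the exact minimax regret for a fixed small number of actions, or the smallest possible $N'$ in Theorem 1.

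## Appendix A. Proof of Theorem 1

We use two elementary facts throughout. An invertible linear change of coordinates in $\mathbb R^m$ does not affect $R_N$, $B_N$ or $\rho$. Changing each exponent of a Boltzmann distribution by at most $\eta$ changes the distribution by at most $2\eta$ in $\ell_1$.

For streams indexed by $\mathbb Z$, the sum in (1) runs over all $j\ge1$. For a periodic stream, $c(J)$ denotes the smallest mean cost of an action. Let $B_N(\mathbf w,\Theta)\ge B_N(\mathbf w)$ be the infimum in Definition 2 restricted to mixtures supported on $\Theta$.

**Lemma 1 (A hard random stream)** *For every compact $\Theta\subset\mathbb R^m$ and $\epsilon>0$, there is a stationary random stream $(J_k)_{k\in\mathbb Z}$ with finitely many realizations, all periodic, such that*

$$\mathrm E\langle p_\theta(E_0),J_0\rangle-\mathrm E\,c(J)\ge B_N(\mathbf w,\Theta)-\epsilon,\qquad\forall\theta\in\Theta.$$

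*Proof.* Write $B=B_N(\mathbf w,\Theta)$. For periodic $J$, let $r_J(\theta)$ be the average regret of $p_\theta$ over one period. These functions have a common Lipschitz constant. It therefore suffices to obtain $B-\epsilon/2$ on a sufficiently fine finite net $\Theta_0\subset\Theta$.

For any $\pi$ on $\Theta_0$, some stream has regret greater than $B-\epsilon/2$. Repeating its first $K$ costs periodically changes $E_k(a)$, for $k\le K$, by at most $\sum_{j\ge k}|\mathbf w_j|$. A suitable large $K$ thus gives a periodic $J$ with $\sum_\theta\pi(\theta)r_J(\theta)>B-\epsilon/2$.

By the separating hyperplane theorem in $\mathbb R^{\Theta_0}$, some finite convex combination of the vectors $r_J$ exceeds $B-\epsilon/2$ in every coordinate. Draw a stream from this combination and give it a uniformly random phase. ∎

We prove the theorem with $10\epsilon$ in place of $\epsilon$, for $\epsilon\le1/10$. After discarding redundant windows, we may assume that the components of $\mathbf w$ are linearly independent. Set

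$$n=\Big\lceil\frac{C_0m^3N\log N}{\epsilon^4}\Big\rceil,\quad N'=\Big\lceil\frac{N^n}\epsilon\Big\rceil,\quad\tau=\sqrt{2\log\frac{4mN'}\epsilon},\quad\sigma=\frac\epsilon{2m\tau}.$$

By monotonicity, it suffices to treat this $N'$. For a large universal $C_0$ we have $\tau^2\le4n\log N$ and

$$\frac{\sqrt{Nm}}{2\sigma n}\le\epsilon,\qquad2\sqrt{\frac{2(m+1)\log(nN^2)}n}\le\epsilon.\tag{8}$$

**Step 1: noise that blurs every window.** Let $H(\omega)=\sum_j\mathbf w_je^{-\mathrm i\omega j}$. The vectors $\operatorname{Re}(e^{\mathrm i\varphi}H(\omega))$, for real $\omega$ and $\varphi$, form a compact set that spans $\mathbb R^m$. Choose $m$ of them, with parameters $(\omega_r,\varphi_r)$, that maximize the absolute determinant. Change coordinates so that they form the standard basis.

By Cramer's rule, every vector in the set now has coordinates in $[-1,1]$. So each component of $H$ has modulus at most 1. Parseval's identity then gives, for any stream as in Lemma 1,

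$$\mathrm E\max_a|E_0(a)|^2\le\sum_a\mathrm E|E_0(a)|^2\le Nm.\tag{9}$$

With independent standard normal $\gamma_r,\gamma_r'$, define the stationary Gaussian process

$$\xi_k=\sigma\sum_{r=1}^m\big(\gamma_r\cos(\omega_rk+\varphi_r)+\gamma'_r\sin(\omega_rk+\varphi_r)\big).$$

Its energy at time 0 is centered Gaussian with covariance $\Sigma\succeq\sigma^2I$, because the cosine terms alone contribute $\sigma^2I$.

**Step 2: composite actions.** Let $S=\sum_j|\mathbf w_j|$, and let $\Theta$ be the ball of radius $3S/(n\sigma^2)$. Draw the following objects independently:

- copies $J^1,\dots,J^n$ of the stream of Lemma 1, with energies $E^1,\dots,E^n$;
- uniformly random tuples $\alpha^1,\dots,\alpha^{N'}\in\{1,\dots,N\}^n$;
- copies $\xi^1,\dots,\xi^{N'}$ of the noise.

Put $\bar J_k(\alpha)=\frac1n\sum_iJ^i_k(\alpha_i)$, and give composite action $s\le N'$ the cost

$$\tilde J_k(s)=\epsilon+(1-2\epsilon)\big(\bar J_k(\alpha^s)+\xi^s_k\big).$$

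Let $\mathcal G$ be the event that all $2mN'$ normal variables have modulus at most $\tau$. Then $\mathrm P(\mathcal G)\ge1-\epsilon$. On $\mathcal G$ we have $|\xi^s_k|\le\epsilon$ for all $s$ and $k$, so $\tilde J_k(s)\in[0,1]$ and $|\tilde J_k(s)-\bar J_k(\alpha^s)|\le2\epsilon$.

**Step 3: the posterior is nearly Boltzmann.** Let $X(\alpha)=\frac1n\sum_iE^i_0(\alpha_i)$, and let $Y_s$ be the energy of $\bar J(\alpha^s)+\xi^s$ at time 0. Condition on $J^1,\dots,J^n$ and on $Y=(Y_1,\dots,Y_{N'})$. The pairs $(\alpha^s,\xi^s)$ are independent, so $\alpha^s$ has conditional law $Q_{Y_s}$, where

$$Q_y(\alpha)\propto\exp\big(-\tfrac12\|y-X(\alpha)\|^2_{\Sigma^{-1}}\big).$$

Let $P_\theta=\bigotimes_ip_\theta(E_0^i)$, so that $P_\theta(\alpha)\propto e^{-n\langle\theta,X(\alpha)\rangle}$. Let $x_\theta$ be the mean of $X$ under $P_\theta$. If $|y|\le2S$, the continuous map $\theta\mapsto\Sigma^{-1}(x_\theta-y)/n$ sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point $\theta$. Expanding the square around $x_\theta$ gives

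$$Q_y=\frac{e^{-D}P_\theta}{\mathrm E_{P_\theta}e^{-D}},\qquad D:=\tfrac12\|X-x_\theta\|^2_{\Sigma^{-1}}\ge0 .$$

By Jensen's inequality and independence under $P_\theta$,

$$\mathrm{KL}(Q_y\|P_\theta)\le-\log\mathrm E_{P_\theta}e^{-D}\le\mathrm E_{P_\theta}D\le\kappa:=\frac1{2\sigma^2n^2}\sum_i\max_a|E^i_0(a)|^2 .$$

Under $P_\theta$, $\bar J_0$ is an average of $n$ independent variables in $[0,1]$. Hoeffding's lemma and the Donsker–Varadhan inequality give $\mathrm E_{P_\theta}\bar J_0-\mathrm E_{Q_y}\bar J_0\le\kappa/t+t/(8n)$ for every $t>0$. Optimizing over $t$,

$$\mathrm E_{Q_y}\bar J_0\ge M-\sqrt{\frac\kappa{2n}},\qquad M:=\min_{\theta\in\Theta}\frac1n\sum_i\langle p_\theta(E^i_0),J^i_0\rangle\in[0,1].$$

The event $\{\max_s|Y_s|\le2S\}$ contains $\mathcal G$. Also $\mathrm E\sqrt{\kappa/(2n)}\le\epsilon$, by (8) and (9). Hence, for every Borel map $\chi$ from energies to distributions,

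$$\mathrm E\sum_s\chi(Y)_s\,\bar J_0(\alpha^s)\ge\mathrm EM-2\epsilon.\tag{10}$$

**Step 4: adapting $\theta$ to the sample does not help.** With independent standard Gumbel variables $G_{ia}$, the distribution $p_\theta(E_0^i)$ is the law of

$$a_i(\theta)=\arg\min_a\big(\langle\theta,E^i_0(a)\rangle-G_{ia}\big),$$

with ties broken by index. Fix the sample and $G$. The vector $(a_i(\theta))_{i\le n}$ is determined by fewer than $nN^2/2$ affine inequalities in $\theta$. By Sauer's lemma it takes at most $(nN^2)^{m+1}$ values.

Symmetrize, move the expectation over $G$ outside the supremum over $\theta$, and apply Massart's finite class lemma (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26). With (8) and Lemma 1, this gives

$$\mathrm EM\ge\min_{\theta\in\Theta}\mathrm E\langle p_\theta(E_0),J_0\rangle-\epsilon\ge\mathrm E\,c(J)+B_N(\mathbf w)-2\epsilon.\tag{11}$$

**Step 5: conclusion.** Let $\psi$ be a readout for $N'$ actions with worst-case regret $r\ge0$, and run it on $(\tilde J_k)_{k\ge1}$. Let $\Delta_K\in[-1,1]$ be its average regret over $K$ rounds, measured with the costs $\bar J_k(\alpha^s)$. On $\mathcal G$ we have $\limsup_K\Delta_K\le r+4\epsilon$. Fatou's lemma gives

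$$\limsup_K\mathrm E\Delta_K\le r+5\epsilon.$$

At round $k$, the readout sees a known affine image of the energies of $\bar J(\alpha^s)+\xi^s$ computed from round 1 onward. Given the streams $J^i$ and the tuples, these energies are Gaussian. Their means and covariances differ from those computed with the whole past by $o(1)$ as $k\to\infty$, uniformly in the conditioning. Since $\Sigma$ is nonsingular, the two laws are $o(1)$ apart in total variation.

By stationarity, (10) and (11), the expected $\bar J$-cost of the readout at round $k$ is therefore at least $\mathrm E\,c(J)+B_N(\mathbf w)-4\epsilon-o(1)$.

The tuple formed by the best action of each $J^i$ has mean cost $\frac1n\sum_ic(J^i)$. It is missing from $\alpha^1,\dots,\alpha^{N'}$ with probability at most $e^{-1/\epsilon}\le\epsilon$. Thus $\liminf_K\mathrm E\Delta_K\ge B_N(\mathbf w)-5\epsilon$, and $B_N(\mathbf w)\le r+10\epsilon$. ∎

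## Appendix B. Proof of Theorem 2

From now on, $S=\int|w|$, $V$ is the total variation of $w$ on $\mathbb R$, and $w_u=\langle u,w\rangle$.

For a Borel function $J:\mathbb R\to[0,1]$, the energy $w*J$ is $V$-Lipschitz. Let $J_k$ be the average of $J$ over the cell $[\lambda k,\lambda(k+1))$. The discrete energy computed with the whole past is $E_k=\int_0^\infty w(\lambda\lceil s/\lambda\rceil)J(\lambda k-s)\,ds$. Therefore

$$|E_k-(w*J)(t)|\le2V\lambda\qquad\text{for }t\in[\lambda k,\lambda(k+1)).\tag{12}$$

Starting the stream at round 1 adds an error that vanishes as $k\to\infty$.

### B.1. Upper bound

Let $\rho_{\rm reg}\le\rho$ be the supremum over regular traps. We turn a hard stream into a regular trap.

The kernel $e^{-|x|}$ is strictly positive definite. We may therefore choose coordinates in which $\iint w(s)w(s')^\top e^{-|s-s'|}\,ds\,ds'=I$. For a unit vector $u$, let

$$\phi_u(x)=-\int e^{-|x+s|}w_u(s)\,ds.$$

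These functions are bounded by $S$, are $S$-Lipschitz, and vanish at $\pm\infty$ uniformly in $u$. The normalization and the Cauchy–Schwarz inequality give

$$(w*\phi_u)(0)=-u,\qquad|(w*\phi_u)(x)|\le1\quad\forall x.\tag{13}$$

Fix $\beta,\epsilon>0$, and apply Lemma 1 to $\mathbf w^\lambda$ and the sphere $\Theta_\beta=\{|\theta|=\beta\}$. With an independent $U$ uniform on $[0,1)$, the process $J(t)=J_{\lfloor t/\lambda+U\rfloor}$ is stationary and periodic. Put $\mathcal E=w*J$, $p^u(t)=p_{\beta u}(\mathcal E(t))$ and $c=\mathrm E\,c(J)$. By (12),

$$v:=\min_{|u|=1}\mathrm E\langle p^u(0),J(0)\rangle\ge c+B_N(\mathbf w^\lambda,\Theta_\beta)-\epsilon-4\beta V\lambda.\tag{14}$$

For a random distribution $q$ over actions, let $e(q)=\mathrm E\sum_aq(a)\mathcal E(0,a)$, and let $h(q)\in[0,\log N]$ be its expected entropy. The Gibbs variational principle states that

$$\langle u,e(q)\rangle-\frac{h(q)}\beta\ \ge\ \mu(u):=-\frac1\beta\,\mathrm E\log\sum_ae^{-\beta\langle u,\mathcal E(0,a)\rangle},\tag{15}$$

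with equality if and only if $q=p^u(0)$ almost surely. Define

$$f_u(x)=\mathrm E\langle p^u(0),J(x)\rangle=\mathrm E\langle p^u(-x),J(0)\rangle,\qquad g_u=f_u+\frac{h(p^u(0))}\beta\,\phi_u .$$

The functions $f_u$ have a common period, are $2\beta V$-Lipschitz, and depend continuously on $u$. By stationarity, $(w*f_u)(x)=e(p^u(-x))$ and $h(p^u(-x))=h(p^u(0))$.

Let $\mathcal F$ consist of the constant $c$ and all translates of all $f_u$ and $g_u$. Its members have a common Lipschitz constant. It is compact under pointwise convergence, because $f_u$ is periodic and $\phi_u$ vanishes at infinity.

Put $\eta=S\log N/\beta$. For every $g\in\mathcal F$ there is a random distribution $q$ with

$$|(w*g)(0)-e(q)|\le h(q)/\beta,\qquad|g(0)-\mathrm E\langle q,J(0)\rangle|\le\eta .$$

For $f_u(x+\cdot)$ and $g_u(x+\cdot)$, take $q=p^u(-x)$ and use (13). For the constant $c$, take the point mass on the lowest-indexed action of smallest mean cost.

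By (15), $\langle u,(w*g)(0)\rangle\ge\mu(u)$ on $\mathcal F$, and $g_u$ attains equality. Any member that attains equality must have $q=p^u(0)$ almost surely, and so satisfies $g(0)\ge v-\eta$. For $v'<v-\eta$, the continuous function $\langle u,(w*g)(0)\rangle-\mu(u)$ is thus positive on the compact set $\{(u,g):g(0)\le v'\}$. Hence (2) holds at level $v'$.

The members of $\mathcal F$ take values in $[-\eta,1+\eta]$. Applying $g\mapsto(g+\eta)/(1+2\eta)$ produces a regular trap, and shows that $v-c\le\rho_{\rm reg}+3\eta$. Combining this with (14) and letting $\epsilon\to0$,

$$B_N(\mathbf w^\lambda,\Theta_\beta)\le\rho_{\rm reg}+\frac{3S\log N}\beta+4\beta V\lambda.\tag{16}$$

Optimizing over $\beta$ proves (a), with $\rho_{\rm reg}$ in place of $\rho$ and $C_w=7\sqrt{SV}$.

### B.2. Lower bound

Let $\mathcal F$ be a trap at level $v$, with margin $\delta\le1$, that contains $c$. Adding the constant 1 preserves (2). Write $\mu(u)$ for the infimum in (2). For every unit $u$,

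$$f(0)\ge v-\frac{\langle u,(w*f)(0)\rangle-\mu(u)}\delta\tag{17}$$

holds on $\mathcal F$, and hence on its convex hull.

**Finitely many actions.** Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon\delta$. Choose $f_1,\dots,f_r\in\mathcal F$ whose energies at time 0 form an $\eta$-net of all such energies. Choose $P$ with $\int|w(s)|\min\{1,2s/P\}\,ds\le\eta$. Let $g_i$ be the $P$-periodic function with

$$g_i(x)=c+(1-2|x|/P)(f_i(x)-c),\qquad|x|\le P/2 .$$

For fixed $x$ in this range, the function $\tilde f=c+(1-2|x|/P)(f_i-c)$ lies in the convex hull of $\mathcal F$. It satisfies $|g_i(x-s)-\tilde f(x-s)|\le\min\{1,2s/P\}$ for $s\ge0$. So at time $x$ the two functions have the same value, and their energies differ by at most $\eta$.

Take as actions the constants $c$ and $1$, together with the translates of each $g_i$ along a finite grid of mesh at most $\eta/V$ modulo $P$. Let $N_1$ be their number. At every time and for every $u$, some action has energy whose inner product with $u$ is at most $\mu(u)+3\eta$.

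Pass to cell averages. By (12) and (17), for small $\lambda$, large $k$ and all unit $u$,

$$J_k(a)\ge v-2\epsilon-\frac{\langle u,E_k(a)\rangle-\mu(u)}\delta\quad\forall a,\qquad\min_a\langle u,E_k(a)\rangle\le\mu(u)+4\eta.$$

**Defeating every temperature.** Add $D$ further copies of the constant action 1. Under $p_\theta$ with $\theta=|\theta|u$, the mean of $\langle u,E_k(a)\rangle$ exceeds its minimum by at most $\log(N_1+D)/|\theta|$. Also $|E_k(a)|\le S+1$. These two facts give, respectively,

$$\langle p_\theta(E_k),J_k\rangle\ge v-6\epsilon-\frac{\log(N_1+D)}{\delta|\theta|},\qquad\langle p_\theta(E_k),J_k\rangle\ge1-\frac{N_1e^{2(S+1)|\theta|}}D .$$

Start with $\beta_0=0$. For $i=1,\dots,\lceil1/\epsilon\rceil$, choose an integer $D_i\ge N_1e^{2(S+1)\beta_{i-1}}/\epsilon$, and then $\beta_i>\max\{\beta_{i-1},\log(N_1+D_i)/\eta\}$. On the stream with $D_i$ copies, $p_\theta$ pays at least $v-7\epsilon$ unless $\beta_{i-1}<|\theta|<\beta_i$.

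Let $N$ be a common multiple of the numbers $N_1+D_i$. Replicating all actions equally does not change the cost of any $p_\theta$, so each of these streams can be given $N$ actions. Every mixture puts mass at most $\epsilon$ on one of the disjoint shells $\beta_{i-1}<|\theta|<\beta_i$. Hence $B_N(\mathbf w^\lambda)\ge v-c-8\epsilon$ for all small $\lambda$.

The number $N$ does not depend on $\lambda$. Theorem 1 gives $N_0$, also independent of $\lambda$, such that $R_{N'}(\mathbf w^\lambda)\ge v-c-9\epsilon$ for all $N'\ge N_0$. This proves (b). Comparing with (16) gives $\rho=\rho_{\rm reg}$. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 4.** By the reduction in Section 4, it suffices to treat $N=|\mathcal A|^{|\mathcal C|}$ actions without context.

Take $Z$ as in (4). Let $q_{ki}$ be the probability that $i$ is the largest index below $k$ with $Z(\lambda(t_k-t_i))=1$. Then $q_{ki}\ge0$ and $\sum_iq_{ki}\le1$. By (4) and inclusion–exclusion,

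$$w_{k\ell}=\sum_{i=\ell}^{k-1}q_{ki}w_{i\ell},\qquad\ell<k.\tag{18}$$

Put $U_k=\sum_{\ell\le k}w_{k\ell}J_\ell$. By (18), the energy used at round $k$ is $U_k-J_k=\sum_{i<k}q_{ki}U_i$.

The function $\Psi(U)=-\beta^{-1}\log\big(N^{-1}\sum_ae^{-\beta U(a)}\big)$ is concave and vanishes at 0. Hoeffding's lemma and concavity give

$$\Psi(U_k)\ge\Psi(U_k-J_k)+\langle P_k,J_k\rangle-\frac\beta8\ge\sum_{i<k}q_{ki}\Psi(U_i)+\langle P_k,J_k\rangle-\frac\beta8 .$$

By induction and (18), $\Psi(U_k)\ge\sum_{\ell\le k}w_{k\ell}(\langle P_\ell,J_\ell\rangle-\beta/8)$. Since $\Psi(U_k)\le\min_aU_k(a)+\beta^{-1}\log N$, (7) follows. ∎

The next lemma supplies the necessary conditions in Theorems 3 and 5. We use the coordinates of Appendix B.1 and write $g^\pm=\max\{\pm g,0\}$.

**Lemma 2 (Two-action test)** *If $\rho(w)=0$, there is a probability measure $\pi$ on the unit sphere such that, for every bounded periodic Borel function $g$,*

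$$\int g^+(t)\,\pi\{u:(w_u*g)(t)<0\}\,dt\le\int g^-(t)\,\pi\{u:(w_u*g)(t)\le0\}\,dt,\tag{19}$$

*where the integrals run over one period. Moreover, $w_u\ge0$ almost everywhere for every $u$ in the support of $\pi$.*

*Proof.* Apply (16) with $N=2$ and $\beta=\lambda^{-1/2}$. This gives mixtures $\pi_\lambda$ over directions whose worst-case regret tends to 0. Let $\pi$ be their weak limit along a sequence $\lambda\to0$.

By scaling, assume $|g|\le1/2$. Give the two actions the cell averages of $1/2$ and $1/2+g$. By (12), the regret against the first action is, up to $O(\beta\lambda)$, the period average of

$$\int\frac{g(t)}{1+e^{\beta(w_u*g)(t)}}\,\pi_\lambda(du).$$

If $u_\lambda\to u$ and $\beta\to\infty$, the lower limit of the integrand is at least $g^+1\{w_u*g<0\}-g^-1\{w_u*g\le0\}$. Skorokhod's representation theorem and Fatou's lemma give (19).

For $g>0$, (19) and continuity in $(u,t)$ give $(w_u*g)(0)\ge0$ on the support of $\pi$. The indicator of any bounded Borel set is a bounded pointwise limit of positive periodic functions. Hence $w_u\ge0$ almost everywhere. ∎

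**Proof of Theorem 3(a).** Let $w$ be a renewal window. Take $t_k=k$ and put $W=\sum_{j\ge0}w(\lambda j)$. Multiply (7) by $W_k$, sum over $k\le K$, divide by $KW$, and let $K\to\infty$. This gives $R_N(\mathbf w^\lambda)\le\log N/(\beta W)+\beta/8$ for every $\beta>0$. Since $W\to\infty$ as $\lambda\to0$, Theorem 2 gives $\rho(w)=0$.

Conversely, suppose $\rho(w)=0$. Since $w$ and $-w$ cannot both be nonnegative, the measure of Lemma 2 is a point mass. After multiplying $w$ by a constant, we may assume that $w\ge0$, that $\int w=1$, and that (19) holds with $w_u=w$.

Suppose that, for some $q\ge0$, there is $r_q\in L^1[0,\infty)$ with $r_q+q\,w*r_q=w$. Given a bounded positive periodic function $\phi$, let

$$G=r_q*\phi,\qquad g=\phi-qG.$$

Then $w*g=G$, and $g>0$ wherever $G\le0$. The right side of (19) is therefore zero, so the continuous function $G$ is nonnegative. As $\phi$ is arbitrary, $r_q\ge0$. Integrating the equation for $r_q$ gives $\|r_q\|_1=1/(1+q)$.

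Consequently the series $r_{q'}=\sum_{n\ge0}(q-q')^nr_q^{*(n+1)}$ converges in $L^1$ for $q\le q'<q+1$, and it solves the equation for $q'$. Starting from $r_0=w$, we obtain $r_q\ge0$ for every $q\ge0$. Since $\hat r_q=\hat w/(1+q\hat w)$,

$$\frac q{1+q\hat w(s)}=\frac q{1+q}+q^2\int_0^\infty(1-e^{-sx})\,r_q(x)\,dx .$$

The right side is a Bernstein function. That is, it has the form $ds+\int_{(0,\infty]}(1-e^{-sx})\,\nu(dx)$, with $d\ge0$ and $\nu$ as in Definition 4. Finite pointwise limits of Bernstein functions are Bernstein functions (Schilling et al., 2012, Chapter 3). Letting $q\to\infty$ shows that $1/\hat w$ is one.

Its coefficient $d$ is the finite limit of $1/(s\hat w(s))$ as $s\to\infty$, while $s\hat w(s)\to w(0)$. Thus $w(0)>0$ and $d=1/w(0)$, so $w/w(0)$ satisfies (3). ∎

**Proof of Theorem 3(b).** In a regular trap at level $v$ containing $c$, let $f$ minimize $(w*f)(0)$. Then $f(0)\ge v$ and $(w*f)(0)\le c$. By translation invariance, $w*f$ is minimal at 0. So $\rho(w)$ is at most the right side of (5).

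Conversely, let $f$ be feasible in (5), and take $\phi_1$ from Appendix B.1. The function $w*\phi_1$ is negative at 0 and vanishes at infinity. Its only minimum is at 0, because equality in Cauchy–Schwarz at another point would make $w$ equal to a translate of itself.

For small $r>0$, put $\eta=2r\|\phi_1\|_\infty$ and $g=(f+r\phi_1+\eta)/(1+2\eta)$. Then $g\ge0$ and $\sup g<1$. Outside any neighborhood of 0, $w*g$ exceeds $(w*g)(0)$ by a positive constant.

For small $\epsilon>0$, the translates of $g$ and the constants $1$ and $(w*g)(0)+\epsilon$ form a trap at level $g(0)-\epsilon$. For $u=1$, the margin comes from the strict minimum and the continuity of $g$. For $u=-1$, it comes from the constant 1. Let $\epsilon\to0$ and then $r\to0$. ∎

**Proof of Theorem 3(c).** Rescale amplitude and time so that $w(0)=\int w=1$. This does not change $\rho$. Let $\chi$ be the probability measure on $(0,\infty)$ with $\chi((t,\infty))=w(t)$. For Lipschitz $f$, the function $F=w*f$ satisfies

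$$F'(x)=f(x)-\int f(x-s)\,\chi(ds).$$

Let $f$ equal 0 on $[-t,0]$, equal 1 outside $[-t-\zeta,\zeta]$, and be linear in between. Then $F'\le0$ on $(-\infty,0]$ and $F'\ge0$ on $[\zeta,\infty)$. So $F$ has a global minimizer $x_*\in[0,\zeta]$. The equation $F'(x_*)=0$ gives $f(x_*)\ge w(t+2\zeta)$, while $F(x_*)\le F(0)\le\int_t^\infty w$. Translating by $x_*$, applying (5) and letting $\zeta\to0$ proves (6).

For every feasible $f$, the equation $F'(0)=0$ gives

$$f(0)-F(0)=\int f(-s)\,\big(\chi(ds)-w(s)\,ds\big).$$

If $w$ is log-concave, then $-w'/w$ is nondecreasing on the support, and $\chi$ can have an atom only at its right endpoint. The signed measure above is then nonpositive on an initial interval and nonnegative on the rest of the half-line. The integral is therefore at most $\sup_t\big(w(t)-\int_t^\infty w\big)$. ∎

## Appendix D. Proof of Theorem 5

**(a)** Let $w$ vanish beyond $L$. Suppose that $\rho(w)=0$, and take $\pi$ from Lemma 2.

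Let $L_u>0$ be the right endpoint of the essential support of $w_u$. Functions with distinct endpoints are linearly independent, so $L_u$ takes at most $m$ values. Let $4\zeta$ be the smallest value with positive $\pi$-mass, and let $\mathcal U=\{u\in\operatorname{supp}\pi:L_u=4\zeta\}$. For $\epsilon,\kappa>0$, let $g$ be the $4L$-periodic extension of

$$1_{[-L,-2\zeta]}-\epsilon1_{[0,\zeta]}+\epsilon\kappa1_{[2\zeta,L]} .$$

The first term hides the negative pulse while it occurs.

For $t\in[0,\zeta]$ and $u\in\operatorname{supp}\pi$, we have $(w_u*g)(t)\ge\int_{3\zeta}^Lw_u-\epsilon S$. The integral is positive for $\pi$-almost every $u$. So the right side of (19) is $o(\epsilon)$ as $\epsilon\to0$.

For $t\in[2\zeta,L]$ and $u\in\mathcal U$, the first term has left the window, and

$$(w_u*g)(t)\le\epsilon\Big(\kappa S-\int_{t-\zeta}^tw_u\Big).$$

For each $u\in\mathcal U$, this integral is positive when $t$ is near $4\zeta$. For a small fixed $\kappa$, the bound is therefore negative on a set of pairs $(u,t)$ that has positive measure and does not depend on $\epsilon$. The left side of (19) is then at least a positive multiple of $\epsilon$, a contradiction. ∎

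**(b)** Change coordinates so that the components of $w$ are orthonormal in $L^2$. Put $L_0=0$ and

$$\mathcal D=\{L_i-L_j:0\le i,j\le m\},\qquad\mathcal D'=\{x-L_i:x\in\mathcal D,\ 0\le i\le m\}\supseteq\mathcal D.$$

Let $d>0$ be less than half the smallest gap in $\mathcal D'$. For a unit vector $u$, let $\varphi_u(x)=-w_u(-x)$. Then

$$(w*\varphi_u)(x)=-\Gamma(x)u,\qquad\Gamma(x):=\int w(s)w(s-x)^\top ds.$$

The matrix $\Gamma$ is continuous, has bounded support, and is affine between consecutive points of $\mathcal D$. It satisfies $\Gamma(0)=I$ and $\|\Gamma(x)\|\le1$. If $\|\Gamma(x)\|=1$, then some $w_{u'}$ equals $w_u(\cdot-x)$ almost everywhere, and comparing their jumps gives $x\in\mathcal D$. So there is $\gamma\in(0,1)$ such that $\|\Gamma(x)\|\le1-\gamma$ whenever $\operatorname{dist}(x,\mathcal D)\ge d$.

Fix $c\in(0,1/3)$ and $r>0$ with $r\sup|w|\le c$. For $\zeta<d$, define the spikes

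$$\Lambda(x)=(1-2c)\,1\{\operatorname{dist}(x,\mathcal D')<\zeta\}.$$

If $x$ is within $d$ of some $x_0\in\mathcal D$, then $\Lambda(x-L_i)=\Lambda(x)$ for all $i$. What enters each sliding window equals what leaves it, so $w*\Lambda$ is constant on $[x_0-d,x_0+d]$. Take $\zeta$ small enough that $\sup|w*\Lambda|\le r\gamma/8$.

Let $\mathcal F$ consist of the constant $c$ and all translates of the functions $c+r\varphi_u+\Lambda$. These take values in $[0,1]$. We check (2) at level $1-2c$.

Fix a unit direction $u'$ and put $n(x)=|\Gamma(x)^\top u'|$. Call $\langle u',(w*(f-c))(0)\rangle$ the score of $f$. Among the translates by $x$, the smallest score is

$$-r\,n(x)+\langle u',(w*\Lambda)(x)\rangle .$$

At $x=0$ this is at most $-r+r\gamma/8$. The constant $c$ has score 0, so its margin is at least $r/2$.

A translate by $x$ can cost less than $1-2c$ only if $\operatorname{dist}(x,\mathcal D)\ge\zeta$. There are two cases.

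- If $n(x)\le1-\gamma/2$, comparison with $x=0$ gives a margin of at least $r\gamma/4$.
- If $n(x)>1-\gamma/2$, then $x$ lies between some $x_0\in\mathcal D$ and a point $x_1=x_0\pm d$, where $n(x_1)\le1-\gamma$. Since $n$ is convex on this segment, $n(x_0)\ge n(x)+\gamma\zeta/(2d)$. Since $w*\Lambda$ is constant there, comparison with $x_0$ gives a margin of at least $r\gamma\zeta/(2d)$.

These margins do not depend on $u'$, so $\mathcal F$ is a trap and $\rho(w)\ge1-3c$. Let $c\to0$. ∎

**(c)** Controllability makes the components of $w$ linearly independent. If $A$ has a real eigenvalue with left eigenvector $u$, then $w_u$ is a nonzero multiple of a decaying exponential. A readout may use this window alone, so Theorems 2 and 3(a) give $\rho(w)=0$.

Suppose instead that $A$ has no real eigenvalue, and let $u\ne0$. Divide $w_u(s)$ by its dominant factor $s^je^{\alpha s}$. The result is a nonzero trigonometric sum with no constant term, plus $o(1)$ as $s\to\infty$. Such a sum is almost periodic with mean zero, so its lower limit is negative. Thus no $w_u$ is nonnegative, and Lemma 2 gives $\rho(w)>0$. ∎
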